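# Instance-Wise Query Complexity of Top-$m$ Data Values Identification with the RBF Kernel on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2025) identify the $m$ largest of $n$ data values from noisy marginal contributions, assuming that the values are a function of the data features with bounded RKHS norm. Their bound for the GPGapE algorithm has one term per data point. We determine how far it can be improved, instance by instance, for the RBF kernel on a cube of fixed dimension $d$. The task is to select $m$ points so that, with probability $1-\delta$, no rejected point beats a selected one by more than $\varepsilon$.

We define an explicit complexity $H$ with one term for each of about $(\log H/\log\log H)^d$ grid cells. Suppose that $H$ exceeds a constant and that the noise is Gaussian, with standard deviation $R$ at least the norm bound. Then every correct algorithm needs $\Omega(R^2H\log(1/\delta))$ queries on *every* value function of at most half the permitted norm. If the data meet every cell of a slightly finer grid, a new query rule needs only $O(R^2H\log(\log H/\delta))$ queries.

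We also evaluate $H$ for i.i.d. data with a density bounded above and below, when $d\ge2$, the value function has a nondegenerate interior peak, and $m/n$ is small. Exact identification then has complexity $m^2\min\{(n/m)^{4/d},(n/m)^{2/d}(\log n/\log\log n)^2\}$. On these instances, the query rule of GPGapE loses a factor of $(n/m)^{2/d}$, up to logarithms.

## 1 Introduction

Data selection by the Shapley value (Ghorbani & Zou, 2019) is costly because every marginal contribution requires model training. Lin et al. (2025) reduce the cost by asking only for the top-$m$ data values and by sharing information between points with similar features. Their GPGapE algorithm fits a Gaussian process (GP) and repeatedly queries one of the two points whose order is most in doubt. With the radial basis function (RBF) kernel, they bound its number of queries by $O(n\log^{d+1}n)$, treating the accuracy and the gaps between values as constants.

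That bound comes from a sum of inverse squared gaps over all data points, multiplied by an information gain. It therefore shows no saving over an algorithm that ignores the features. It also leaves open what happens as the dataset grows and the gaps shrink. **On a given dataset and value function, how many queries does top-$m$ identification need?**

We answer this with a formula that differs from the featureless sum in two ways. First, all points in one cell of a Chebyshev grid contribute a single term. Second, comparing two points closer than the cell width is discounted in proportion to their distance, because the comparison reduces to estimating a slope. A slope is best measured about one cell width away, where the data points may be clearly outside the top $m$. GPGapE rarely queries such points, and this can cost it a polynomial factor. Our contributions are:

- Defining an explicit complexity $H$ and proving a *lower bound* on every dataset, for every value function of at most half the permitted norm with $H$ above a constant (Theorem 4.1).
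- Giving an algorithm that *matches* this bound on datasets that fill the grid. The match is up to a constant when $\delta\le1/\log H$, and up to $O(\log\log H)$ otherwise (Theorem 4.2).
- Determining the joint *scaling in $n$, $m$ and $\varepsilon$*, including the logarithms, for random data and a value function with a nondegenerate peak (Theorem 5.2).
- Proving that on these instances the *query rule of GPGapE* is polynomially suboptimal for exact identification when $m\le n^{1-\Omega(1)}$ (Theorem 5.3).

## 2 Setting and Preliminaries

### 2.1 Data values and queries

Let $z_1,\dots,z_n$ be distinct points of $D=[-1,1]^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k(x,y)=\exp(-|x-y|^2/(2\varsigma^2))$, with norm $\|\cdot\|$. Following Lin et al. (2025), the data values are $\varphi_a=f(z_a)$ for an unknown $f\in\mathcal H$. We scale their norm bound to $\|f\|\le1$.

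At time $t$, the algorithm chooses an index $a_t$ and observes a marginal contribution $\varphi_{a_t}+\eta_t$. The upper bound allows any conditionally $R$-sub-Gaussian noise. The lower bounds use independent $\mathcal N(0,R^2)$ noise, which arises for example from an additive utility evaluated with Gaussian training noise. We assume $R\ge1$.

### 2.2 Settings

For the analysis, order the points so that $\varphi_1\ge\dots\ge\varphi_n$. Fix $1\le m<n$, and let $S^*=\{1,\dots,m\}$ and $\Delta=\varphi_m-\varphi_{m+1}$. The gap $G_a$ is $\varphi_a-\varphi_{m+1}$ for $a\le m$ and $\varphi_m-\varphi_a$ for $a>m$. A set *splits* a pair if it contains exactly one of its two members.

**Definition 2.1** (Correctness). Let $\varepsilon\ge0$ and $0<\delta\le1/10$. A set $S$ of $m$ indices is *$\varepsilon$-valid* if $\varphi_j\le\varphi_i+\varepsilon$ for all $i\in S$ and $j\notin S$. An algorithm is *$(\varepsilon,\delta)$-correct* if, for every $f$ with $\|f\|\le1$ and $\Delta+\varepsilon>0$, it stops and returns an $\varepsilon$-valid set with probability at least $1-\delta$.

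Validity is what the stopping test of a gap-index algorithm certifies. It implies the approximation criterion of Lin et al. (2025, Definition 2.1), and the two coincide when $\varepsilon=0$ or $m=1$.

We assume $\Delta+\varepsilon>0$ throughout and write $\tau$ for the number of queries. Positive constants $c$ and $C$ may change between lines, and $\asymp$ means equality up to such constants. Except in Sec. 5 and its proofs, they depend only on $d$ and $\varsigma$.

## 3 Related Works

**Top-$m$ identification.** Without features, the complexity is governed by $\sum_a(G_a+\varepsilon)^{-2}$ (Kalyanakrishnan et al., 2012; Kaufmann et al., 2016). Réda et al. (2021a) study gap-index algorithms with linear features, and Lin et al. (2025) extend them to kernels. Our algorithm keeps their way of choosing an ambiguous pair and changes what is queried. Soare et al. (2014) showed by example that a clearly suboptimal arm can be the most informative one. Theorem 5.3 shows that this is typical of random data under the RBF kernel.

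**Instance-dependent bounds.** For linear and kernel models, known bounds are expressed through optimal design programs (Fiez et al., 2019; Réda et al., 2021b; Camilleri et al., 2021; Zhu et al., 2021; Mason et al., 2022). Geometric bounds are known for regret with Matérn kernels (Shekhar & Javidi, 2022) and for certified Lipschitz optimization (Bachoc et al., 2021). We know of no earlier closed formula for the RBF kernel that is tight on individual instances, even for $m=1$.

**Worst-case bounds.** Scarlett et al. (2017) and Cai & Scarlett (2021) prove a lower bound of order $\varepsilon^{-2}\log^{d/2}(1/\varepsilon)$ for optimization with the RBF kernel. On the sphere, Iwazaki (2026) raises the logarithmic factor to $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^d$ using spherical harmonics. See also Janz et al. (2026) on information gain and Ma & Scarlett (2026) on general regret lower bounds. The worst-case rate is not our contribution. Our question is which instances are that hard, and how hard the others are.

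**Borrowed ideas.** We use the arccosine metric of Dubiner (1995), norming sets (Jetter et al., 1999), and sums of changes of measure over localized bumps (Cai & Scarlett, 2021). Estimating slopes from distant points goes back at least to Polyak & Tsybakov (1990). The conflict between low regret and fast optimization appears in Shamir (2013), and the role of the boundary dimension $d-1$ appears in Castro & Nowak (2008).

## 4 Instance-Wise Complexity of Top-$m$ Data Values Identification

We define the complexity and state the lower bound in Sec. 4.1. The matching algorithm is in Sec. 4.2.

### 4.1 Complexity measure and lower bound

Let $\theta_\nu(x)=\arccos x_\nu$ and $\operatorname{dist}(x,y)=\max_{\nu\le d}|\theta_\nu(x)-\theta_\nu(y)|$. A *resolution* $\ell$ is a power of two with $\ell\ge2$. Cutting the range of each $\theta_\nu$ into $\ell$ equal intervals partitions $D$ into a family $\mathcal Q_\ell$ of $\ell^d$ cells. Define

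$$\Lambda_\ell(x,y)=\max_{\nu\le d}\min\big\{1,\ \ell|\theta_\nu(x)-\theta_\nu(y)|,\ \ell^2|x_\nu-y_\nu|\big\}.$$

Away from the boundary of $D$, this is of order $\min\{1,\ell|x-y|\}$. The hardness of a point and the complexity at resolution $\ell$ are

$$h_\ell(a)=\max_{b:\ S^*\text{ splits }\{a,b\}}\frac{\Lambda_\ell(z_a,z_b)}{|\varphi_a-\varphi_b|+\varepsilon},\qquad H_\ell=\sum_{Q\in\mathcal Q_\ell}\ \max_{a:\,z_a\in Q}h_\ell(a)^2,\tag{1}$$

where empty cells contribute zero. Let $\ell_*$ be the least resolution with $H_\ell\le\ell^\ell$, and put $H=H_{\ell_*}$. Cells are nested and $\Lambda_\ell\le\Lambda_{2\ell}\le4\Lambda_\ell$, so

$$H_\ell\le H_{2\ell}\le2^{d+4}H_\ell,\qquad (\ell_*/2)^{\ell_*/2}<H\le\ell_*^{\ell_*}\quad\text{if }H>4.\tag{2}$$

In particular, $\ell_*\asymp\log H/\log\log H$ for large $H$. Below, $H_0$ is a sufficiently large constant.

**Theorem 4.1** (Lower bound on every instance). *Fix any dataset and any $f$ with $\|f\|\le1/2$ and $H\ge H_0$. Under Gaussian noise, every $(\varepsilon,\delta)$-correct algorithm satisfies*

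$$\mathbb P_f\big(\tau>cR^2H\log(1/\delta)\big)\ge1/2.$$

The proof is in Appendix A.2. The bound holds at the given $f$, so it applies even to an algorithm designed to be fast on that function.

### 4.2 CellGapE algorithm

Let $\omega_\ell(x,y)=(1+\ell\operatorname{dist}(x,y))^{-d}$, and let $A$ be the constant power of two from Lemma A.4. Algorithm 1 keeps confidence intervals only for a set $Y$ of representative data points.

---

**Algorithm 1** CellGapE

**for** $\ell=2,4,8,\dots$ **do**

1. Form $Y$ by taking one data point from each nonempty cell of $\mathcal Q_{A\ell}$. Set $\hat\mu_y=0$ and $r_y=1$ for $y\in Y$.
2. Let $\mathcal C=\{g:\|g\|\le1,\ |g(y)-\hat\mu_y|\le r_y\text{ for all }y\in Y\}$. If $\mathcal C$ is empty, return any $m$ indices.
3. Pick $\hat f\in\mathcal C$, and let $J$ index its $m$ largest values on the data.
4. Choose $i\in J$ and $j\notin J$ maximizing $B(j,i)=\max_{g\in\mathcal C}[g(z_j)-g(z_i)]$. If $B(j,i)\le\varepsilon$, **return** $J$.
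5. Choose $a\in\{i,j\}$ and $y\in Y$ maximizing $E=\omega_\ell(z_a,y)\,r_y$. If $E<\ell^{-\ell}$, move to the next $\ell$.
6. Halve $r_y$. Query $y$ another $\lceil2R^2r_y^{-2}\log(2(A\ell)^d\ell^3/\delta)\rceil$ times, set $\hat\mu_y$ to the mean of these answers, and go to line 2.

---

The main change from GPGapE is line 5. It selects the representative that contributes most to the uncertainty about the ambiguous pair, whatever that representative's own value is.

**Theorem 4.2** (Correctness and stopping iteration). *CellGapE is $(\varepsilon,\delta)$-correct on every dataset. Suppose also that $H\ge H_0$ and that every cell of $\mathcal Q_{A\ell_*}$ contains a data point. Then, with probability at least $1-\delta$,*

$$\tau\le CR^2H\log(\ell_*/\delta).$$

The proof is in Appendix A.3. The algorithm does not need to know $H$ or $\ell_*$. Under their joint hypotheses, Theorems 4.1 and 4.2 match up to a constant for $\delta\le1/\ell_*$, and up to $O(\log\log H)$ for all $\delta$.

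*Remark 4.3.* Equ. (1) gives

$$H\le\min\Big\{\sum_a(G_a+\varepsilon)^{-2},\ \ \ell_*^d(\Delta+\varepsilon)^{-2}\Big\}.$$

The first expression is the sum in Lin et al. (2025, Theorem 4.2), without the information gain that multiplies it there. The second is bounded independently of $n$ for fixed $\varepsilon>0$. It is attained up to a constant if all cells are occupied and all values lie within $\varepsilon$ of each other. Indeed, every point is split from $1$ or from $n$, and by Lemma A.1(c) all but $O(1)$ cells are at $\Lambda_{\ell_*}$-distance $1$ from both $z_1$ and $z_n$. This recovers the order of Iwazaki's worst-case bound.

## 5 Random Datasets

We now let the dataset grow while the value function stays fixed.

**Assumption 5.1.** The dimension is $d\ge2$. The data are i.i.d. with a density bounded above and below by positive constants on $D$. The function $f$ satisfies $\|f\|\le1/2$ and has a unique maximizer $x^*$ on $D$. This point is interior, and the Hessian there is negative definite.

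Fix $\xi\in(0,1)$. Constants in this section may also depend on $f$, the density and $\xi$. Put

$$\rho=\Big(\frac mn\Big)^{1/d},\qquad\bar\rho=\sqrt{\rho^2+\varepsilon},\qquad\bar\varepsilon=\varepsilon+\frac{\rho^2}{m},\qquad L=\frac{\log(1/\bar\varepsilon)}{\log\log(1/\bar\varepsilon)}.$$

Up to constants, $\rho$ is the radius of the region that holds the top $m$ points, and $\rho^2/m$ is the typical size of $\Delta$.

**Theorem 5.2** (Query complexity on random data). *Under Assumption 5.1, there is $c_0>0$ such that the following holds for $1\le m\le c_0n$ and $0\le\varepsilon\le c_0$. With probability at least $1-\xi$ over the data, the hypotheses of Theorems 4.1 and 4.2 hold, $\ell_*\asymp L$, and*

$$H\asymp\frac{\Psi(L\bar\rho)}{\bar\varepsilon^2},\qquad\text{where }\ \Psi(s)=\begin{cases}s^2,&s\le1,\\ \min\{s^{d-1},\ \bar\varepsilon m/\rho^2\},&s>1.\end{cases}$$

The proof is in Appendix A.4. Table 1 lists four consequences. When $\varepsilon=0$, we have $L\asymp\log n/\log\log n$.

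| Regime | Order of $H$ |
|---|---|
| $\varepsilon=0$ and $m\le n/L^d$ | $m^{2-2/d}\,n^{2/d}L^2$ |
| $\varepsilon=0$ and $m\ge n/L^d$ | $m^{2-4/d}\,n^{4/d}$ |
| $\varepsilon\ge\rho^2$ | $L^2/\varepsilon$ |
| $m/n$ constant and $\varepsilon\ge L^{d-1}/n$ | $L^{d-1}/\varepsilon^2$ |

Table 1: Special cases of Theorem 5.2.

Exact identification of a small constant fraction of the data thus takes order $n^2$ queries. No algorithm can achieve a near-linear bound once the shrinking gaps are accounted for. On the other hand, for $d\ge3$ and fixed $m$, exact identification needs far fewer queries than there are data points.

We next show that GPGapE misses this saving. Its query rule uses the GP posterior mean $\mu_t$, the posterior standard deviation $\sigma_t$, and the posterior standard deviation $W_t(j,i)$ of $f(z_j)-f(z_i)$. With $\gamma_t$ the maximum information gain, its index is

$$B_t(j,i)=\mu_t(z_j)-\mu_t(z_i)+C_{\delta,t}W_t(j,i),\qquad C_{\delta,t}=1+R\sqrt{2(\gamma_t+1+\log(1/\delta))}.$$

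The rule takes the top-$m$ set $J$ of $\mu_t$ and maximizes $B_t(j,i)$ over $i\in J$ and $j\notin J$. It then queries whichever of $i,j$ has the larger $\sigma_t$. We allow any fixed GP noise parameter $\lambda\in[1,3]$.

**Theorem 5.3** (Lower bound for the query rule of GPGapE). *In the setting of Theorem 5.2, let $T_0=R^2\bar\varepsilon^{-2}\log(1/\delta)$. With probability at least $1-\xi$ over the data, every $(\varepsilon,\delta)$-correct algorithm that uses this query rule, with any stopping and output rules, satisfies under Gaussian noise*

$$\mathbb P_f\big(\tau>cT_0/\log^{2d+2}T_0\big)\ge1/2.$$

The proof is in Appendix A.5. When $L\bar\rho\le1$, the optimal cost is about $T_0L^2\bar\rho^2$, so the rule loses a factor of $\bar\rho^{-2}$ up to logarithms. For example, take $d=3$, $m=1$ and $\varepsilon=0$. Up to logarithms, CellGapE uses $n^{2/3}$ queries, while the rule of GPGapE needs at least $n^{4/3}$.

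## 6 Conclusion and Limitation

For the RBF kernel on a cube, Equ. (1) describes the cost of top-$m$ identification on individual instances. It shows when features help, by how much, and why querying only ambiguous points can be wasteful. The results have the following limits:

1. The constants depend on $d$ and $\varsigma$, so we make no claim about high-dimensional features, and we ran no experiments.
2. The cost bound for CellGapE needs the data to fill the grid, and a factor of $\log\log H$ remains for constant $\delta$.
3. For $\varepsilon>0$ and $m>1$, the lower bounds concern $\varepsilon$-validity, which is stronger than the criterion of Lin et al. (2025).
4. The lower bounds use their query model. They do not cover algorithms that choose the training subsets.

## References

Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.

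Bachoc, Cesari & Gerchinovitz (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS.

Cai & Scarlett (2021). On lower bounds for standard and robust Gaussian process bandit optimization. ICML.

Camilleri, Jamieson & Katz-Samuels (2021). High-dimensional experimental design and kernel bandits. ICML.

Castro & Nowak (2008). Minimax bounds for active learning. IEEE Trans. Inf. Theory.

Dubiner (1995). The theory of multi-dimensional polynomial approximation. J. Anal. Math.

Fiez, Jain, Jamieson & Ratliff (2019). Sequential experimental design for transductive linear bandits. NeurIPS.

Ghorbani & Zou (2019). Data Shapley: Equitable valuation of data for machine learning. ICML.

Iwazaki (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.

Janz, Akhavan & Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

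Jetter, Stöckler & Ward (1999). Error estimates for scattered data interpolation on spheres. Math. Comp.

Kalyanakrishnan, Tewari, Auer & Stone (2012). PAC subset selection in stochastic multi-armed bandits. ICML.

Kaufmann, Cappé & Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.

Lin, Xu, Ng & Low (2025). Efficient top-$m$ data values identification for data selection. ICLR.

Ma & Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Mason, Camilleri, Mukherjee, Jamieson, Nowak & Jain (2022). Nearly optimal algorithms for level set estimation. AISTATS.

Polyak & Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm.

Réda, Kaufmann & Delahaye-Duriez (2021a). Top-$m$ identification for linear bandits. AISTATS.

Réda, Tirinzoni & Degenne (2021b). Dealing with misspecification in fixed-confidence linear top-$m$ identification. NeurIPS.

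Scarlett, Bogunovic & Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.

Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. COLT.

Shekhar & Javidi (2022). Instance-dependent regret analysis of kernelized bandits. ICML.

Soare, Lazaric & Munos (2014). Best-arm identification in linear bandits. NeurIPS.

Srinivas, Krause, Kakade & Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. ICML.

Steinwart, Hush & Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory.

Zhu, Zhou, Jiang, Gu, Willett & Nowak (2021). Pure exploration in kernel and neural bandits. NeurIPS.

## A Proofs for the Theoretical Results

### A.1 Auxiliary results

Let $\Pi_p$ be the polynomials of degree at most $p$ in each variable, and let $\|\cdot\|_\infty$ be the supremum norm on $D$. We drop the subscript $\ell$ from $\Lambda$, $\omega$ and $h$ when it is fixed. We use four standard facts.

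- **(F1)** The functions $e^{-|x|^2/(2\varsigma^2)}x^\alpha/(\varsigma^{|\alpha|}\sqrt{\alpha!})$, over multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).
- **(F2)** For unit vectors $v_1,\dots,v_j$, we have $|\partial_{v_1}\cdots\partial_{v_j}g|\le\|g\|(\sqrt2/\varsigma)^j\sqrt{j!}$. This follows from Cauchy–Schwarz and the moments of the kernel's Gaussian spectral measure.
- **(F3)** If a univariate $P$ of degree $p$ has $|P|\le1$ on $[-1,1]$, then $|\frac{d}{d\theta}P(\cos\theta)|\le p$ (Bernstein) and $|P'|\le p^2$ there (Markov).
- **(F4)** If $X\subset D$ has $O(1)$ points in each cell of $\mathcal Q_\ell$, then $\sum_{x\in X}\omega(x,y)^2\le C$ for every $y\in D$. This holds because the exponent $2d$ exceeds $d$.

**Lemma A.1.** *Let $x,y\in D$.*

*(a) If $P\in\Pi_{p\ell}$ with $p\ge1$, then $|P(x)-P(y)|\le2dp^2\|P\|_\infty\Lambda(x,y)$.*

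*(b) Some $P\in\Pi_\ell$ with $\|P\|_\infty\le1$ has $|P(x)-P(y)|\ge c\Lambda(x,y)$.*

*(c) There is $C_1\ge1$ with $\Lambda(x,y)\le C_1(\Lambda(x,x')+\Lambda(x',y))$ for all $x'\in D$. Also, $\Lambda(x,y)<1$ implies $\ell\operatorname{dist}(x,y)\le3$.*

*Proof.* For (a), change one coordinate at a time and use (F3) together with the trivial bound $2\|P\|_\infty$.

For (b), assume $x\ne y$. Take the coordinate $\nu$ that attains $\Lambda(x,y)$, with angles $\theta,\theta'$. Put $u=(\theta+\theta')/2$ and $v=|\theta-\theta'|/2$. After a reflection, $0<v\le u\le\pi/2$. The Chebyshev polynomial of degree $q$ differs at the two points by $2|\sin qu\,\sin qv|$. The case $q=1$ gives $|x_\nu-y_\nu|\le2uv$, so

$$\Lambda(x,y)\le2\min(1,\ell u)\min(1,\ell v).$$

Let $p=\min(\ell,\lfloor\pi/(2v)\rfloor)\ge1$. Either $p=\ell$ or $pv\ge\pi/4$. Hence every integer $q\in[p/2,p]$ has $\sin qv\ge\frac14\min(1,\ell v)$.

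If $pu\le\pi/2$, then $\sin pu\ge\frac12\min(1,\ell u)$, and we take $q=p$. Otherwise let $p'=\max(1,\lfloor\pi/(4u)\rfloor)$. Then $p'\le p/2$ and $p'u\in[\pi/8,\pi/2]$. Since $|\sin p'u|\le|\sin pu|+|\sin(p-p')u|$, one of $q=p$ and $q=p-p'$ has $|\sin qu|\ge c$. This proves (b).

The first claim in (c) follows from (a) and (b). For the second, each coordinate has either $\ell|\theta-\theta'|<1$ or $\ell^2|x_\nu-y_\nu|<1$. In the latter case, use $|x_\nu-y_\nu|\ge2\sin^2v\ge2|\theta-\theta'|^2/\pi^2$. ∎

**Lemma A.2.** *For each $x\in D$, some $K_x\in\Pi_{d\ell}$ has $K_x(x)=1$ and $|K_x|\le C\omega(x,\cdot)$ on $D$.*

*Proof.* Let $F(t)=\big(\sin(\ell t/2)/(\ell\sin(t/2))\big)^2$ be the normalized Fejér kernel. For $\theta,\phi\in[0,\pi]$, the sum $F(\phi-\theta)+F(\phi+\theta)$ is a polynomial in $\cos\phi$ of degree less than $\ell$. Its value at $\phi=\theta$ lies in $[1,2]$. It is at most $C(1+\ell|\phi-\theta|)^{-2}$, because $\phi+\theta$ is at distance at least $|\phi-\theta|$ from $2\pi\mathbb Z$. Normalize it to equal $1$ at $\phi=\theta=\theta_\nu(x)$, multiply over the coordinates $\nu$, and take the $d$-th power. ∎

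**Lemma A.3** (Local perturbation). *For $x,y\in D$, some $\psi\in\mathcal H$ satisfies*

$$\psi(x)=\Lambda(x,y),\qquad\psi(y)=0,\qquad|\psi|\le C\omega(x,\cdot)\text{ on }D,\qquad\|\psi\|\le\ell^{C\ell}.$$

*Proof.* Take $P$ from Lemma A.1(b), and set $\psi=\beta e^{-|\cdot|^2/(2\varsigma^2)}K_x\cdot(P-P(y))$. A scalar $|\beta|\le C$ gives the first three properties.

The polynomial factor lies in $\Pi_{(d+1)\ell}$ and is bounded by $C$ on $D$, so its Chebyshev coefficients are at most $C$. The Chebyshev polynomial of degree $q$ has monomial coefficients of total absolute value at most $3^q$. The monomial coefficients of our polynomial therefore have total absolute value at most $C^\ell$. Now (F1) gives the norm bound. ∎

**Lemma A.4** (Local sampling inequality). *There is a constant power of two $A$ with the following property. Suppose that a finite set $Y\subset D$ meets every cell of $\mathcal Q_{A\ell}$, and that $\|g\|\le2$. Then for all $x,x'\in D$,*

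$$|g(x)-g(x')|\le C\Lambda(x,x')\,V,\qquad V=\ell^{-\ell}+\max_{y\in Y}\ \max\{\omega(x,y),\omega(x',y)\}\,|g(y)|.$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ at $0$ of total degree $p=A_1\ell$. By (F2), both $g-P$ and its gradient are at most $(C/\sqrt p)^p$ on $D$. This is at most $\ell^{-\ell}$ for a large constant integer $A_1$. Lemma A.1(a), applied to the coordinate functions, gives $|x-x'|\le C\Lambda(x,x')$. So it suffices to prove the inequality with $P$ on the left.

Choose $A\ge2\pi d(A_1+d)$. Every point of $D$ is within $\operatorname{dist}$ $\pi/(A\ell)$ of $Y$. Bernstein's inequality then gives $\|\tilde P\|_\infty\le2\max_Y|\tilde P|$ for all $\tilde P\in\Pi_{(A_1+d)\ell}$.

Applying this to $PK_x$ and $PK_{x'}$ gives $\|PK_x\|_\infty\le CV$ and $|P(x')|\le CV$. Finally,

$$P(x)-P(x')=\big[(PK_x)(x)-(PK_x)(x')\big]+P(x')\big[K_x(x')-K_x(x)\big],$$

and Lemma A.1(a) bounds each term by $C\Lambda(x,x')V$. ∎

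**Lemma A.5** (Exchange). *Let $S$ and $S'$ be $w$-valid, and let $S$ split $\{a,b\}$. Then either $S'$ splits $\{a,b\}$, or there is an index $e$ such that $S'$ splits both $\{a,e\}$ and $\{b,e\}$, and*

$$\max\{|\varphi_e-\varphi_a|,|\varphi_e-\varphi_b|\}\le|\varphi_a-\varphi_b|+w.$$

*Proof.* Suppose that $S'$ does not split the pair. Then one member $u\in\{a,b\}$ lies in $S\setminus S'$ or in $S'\setminus S$. Since $|S|=|S'|$, we can choose $e$ in the other difference. The two sets split $\{u,e\}$ in opposite ways, so their validity gives $|\varphi_u-\varphi_e|\le w$. Moreover, $S'$ puts $a$ and $b$ on one side and $e$ on the other. ∎

**Lemma A.6** (Change of measure). *Let $\|f\|\le1/2$, let $S^*$ split $\{a,b\}$, and put $\kappa=|\varphi_a-\varphi_b|+\varepsilon$. Let $g$ satisfy $\|g\|\le1/4$ and $|g(z_a)-g(z_b)|\ge6\kappa$. Consider an $(\varepsilon,\delta)$-correct algorithm under Gaussian noise, and a bounded stopping time $\tau'\le\tau$. Suppose that under $f$ the algorithm returns an $\varepsilon$-valid set by time $\tau'$ with probability at least $3/10$. Then*

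$$\mathbb E_f\sum_{t\le\tau'}g(z_{a_t})^2\ge cR^2\log(1/\delta).$$

*Proof.* By Lemma A.5, every $\varepsilon$-valid set splits a pair whose $f$-values differ by at most $\kappa$ and whose $g$-values differ by at least $3\kappa$. Under one of $f+g$ and $f-g$, the rejected member of this pair beats the selected member by at least $2\kappa>\varepsilon$.

Hence there is a fixed choice $f'\in\{f+g,f-g\}$ for which the following event $\mathcal E$ has $\mathbb P_f(\mathcal E)\ge3/20$: by time $\tau'$, the algorithm returns a set with such a violation under $f'$. Correctness gives $\mathbb P_{f'}(\mathcal E)\le\delta$.

The standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) bounds the binary relative entropy of these two probabilities by the expected log-likelihood ratio. Therefore

$$\frac1{2R^2}\,\mathbb E_f\sum_{t\le\tau'}g(z_{a_t})^2\ge\operatorname{kl}(3/20,\delta)\ge c\log(1/\delta).$$

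If $\varepsilon=0$ and $f'$ has a tie at rank $m$, approximate $f'$ by functions in the unit ball without ties and pass to the limit. Such functions exist because the kernel matrix is invertible. The violation persists for them because its margin is positive. ∎

### A.2 Proof for Theorem 4.1

Let $\ell=\ell_*/A'$, where $A'$ is a large constant power of two. A large $H_0$ ensures $\ell\ge2$. By Equ. (2),

$$H_\ell\ge(A')^{-d-4}H\qquad\text{and}\qquad H>\ell^{A'\ell/2}.$$

Write $h_Q=\max_{z_a\in Q}h(a)$, and call $Q$ *heavy* if $h_Q^2\ge H_\ell/(2\ell^d)$. The heavy cells account for at least half of $H_\ell$.

For a heavy $Q$, choose a pair $(a,b)$ that attains $h_Q$, with $x_Q:=z_a\in Q$. Take $\psi$ from Lemma A.3 for $(z_a,z_b)$, and set $g_Q=6\psi/h_Q$. Then

$$g_Q(z_a)-g_Q(z_b)=6(|\varphi_a-\varphi_b|+\varepsilon),\qquad\|g_Q\|^2\le72(A')^{d+4}\,\ell^{2C\ell+d-A'\ell/2}.$$

The last bound is at most $1/16$ for all $\ell\ge2$ once $A'$ is large enough.

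Suppose that $\mathbb P_f(\tau\le T)>1/2$. Then Lemma A.6 applies with $\tau'=\min(\tau,\lfloor T\rfloor)$. Since $|g_Q|\le C\omega(x_Q,\cdot)/h_Q$, it gives

$$\mathbb E_f\sum_{t\le\tau'}\omega(x_Q,z_{a_t})^2\ge cR^2h_Q^2\log(1/\delta).$$

Sum over the heavy cells. By (F4), the left side is at most $CT$, while the right side is at least $cR^2H\log(1/\delta)$. Thus $T\ge cR^2H\log(1/\delta)$, which proves the theorem after decreasing $c$. ∎

### A.3 Proof for Theorem 4.2

**Confidence.** At stage $\ell$, a radius is halved only when it is at least $\ell^{-\ell}$. Each representative therefore receives at most $\ell^2$ batches, and every stage is finite.

A batch misses its confidence interval with conditional probability at most $\delta/((A\ell)^d\ell^3)$. The total failure probability is at most $\sum_\ell\delta/\ell=\delta$. We work on the complementary event. There $f\in\mathcal C$ at all times, so any returned set is $\varepsilon$-valid.

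**Termination.** Consider a round that does not return. Let $w$ be the length of the interval $\{g(z_j)-g(z_i):g\in\mathcal C\}$. Its right end is $B(j,i)>\varepsilon$, and $\hat f$ supplies a nonpositive element. Consequently,

$$\varepsilon<B(j,i)\le w,\qquad|\varphi_i-\varphi_j|\le w,\qquad J\text{ is }w\text{-valid}.\tag{3}$$

Lemma A.5, with $S=J$ and $S'=S^*$, now gives $\Delta+\varepsilon\le3w$.

For large $\ell$, every data point belongs to $Y$, and then $w\le4E$. So $E\ge(\Delta+\varepsilon)/12$, and line 5 does not end the stage once $\ell$ is large enough. The algorithm therefore returns, and it is $(\varepsilon,\delta)$-correct.

**Cost of one stage.** Let $\ell\le\ell_*$, so that $Y$ meets every cell of $\mathcal Q_{A\ell}$. Write $\Lambda_0=\Lambda(z_i,z_j)$. Applying Lemma A.4 to differences of members of $\mathcal C$ gives

$$w\le C\Lambda_0(E+\ell^{-\ell}).\tag{4}$$

Let $(a,y)$ be chosen in line 5, and let $a'$ be the other member of $\{i,j\}$. We claim that some index $u$ satisfies

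$$h(u)\ge c\Lambda_0/w\qquad\text{and}\qquad\ell\operatorname{dist}(z_u,z_a)\le3.$$

If $S^*$ splits $\{i,j\}$, take $u=a$ and use Equ. (3). Otherwise Lemma A.5 gives an index $e$ that $S^*$ splits from both $a$ and $a'$, with value differences at most $2w$. There are two cases:

- If $\Lambda(z_a,z_e)\ge\Lambda_0/(2C_1)$, take $u=a$.
- If not, Lemma A.1(c) gives $\Lambda(z_e,z_{a'})\ge\Lambda_0/(2C_1)$ and $\ell\operatorname{dist}(z_e,z_a)\le3$. Take $u=e$.

This proves the claim. Combining it with Equ. (4) gives

$$h(u)(E+\ell^{-\ell})\ge c,\qquad E\le4^d\omega(z_u,y)r_y.\tag{5}$$

Fix a point $x_Q$ in each cell $Q\in\mathcal Q_\ell$, and let $h_Q=\max_{z_b\in Q}h(b)$. Whenever line 6 is reached, $E\ge\ell^{-\ell}$, so Equ. (5) yields

$$r_y^{-2}\le Ch(u)^2\omega(z_u,y)^2\le C\sum_Qh_Q^2\,\omega(x_Q,y)^2.$$

The batch sizes at $y$ grow geometrically, so their sum is at most a constant times the last one. Summing over $y\in Y$ with (F4), the stage costs at most $CR^2H_\ell\log(\ell/\delta)$ queries.

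**Total cost.** If line 5 ends the stage, Equ. (5) gives $H_\ell\ge c\ell^{2\ell}$. For large $H_0$, this contradicts $H_{\ell_*}\le\ell_*^{\ell_*}$. So the algorithm returns no later than stage $\ell_*$.

Each of the four stages with $\ell_*/16<\ell\le\ell_*$ costs at most $CR^2H\log(\ell_*/\delta)$. An earlier stage costs at most $CR^2\ell^{d+2\ell}\log(\ell/\delta)$, since its radii stay above $\ell^{-\ell}/2$. By Equ. (2),

$$\sum_{\ell\le\ell_*/16}\ell^{d+2\ell}\le\ell_*^{\,d+1+\ell_*/8}\le CH.$$

Adding these costs proves the theorem. ∎

### A.4 Proof for Theorem 5.2

The constant $c_0$ is chosen last, small enough for each step below. Let $\ell$ be the power of two in $[L,2L)$, and put $s=\ell\bar\rho$ and $\Psi=\Psi(s)\asymp\Psi(L\bar\rho)$. Since $\bar\rho^2\ge\bar\varepsilon$, we have

$$\Psi/\bar\varepsilon^2\ge1/\bar\varepsilon\ge\ell^{d+4},\qquad\ell^2\varepsilon\le1/2.\tag{6}$$

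For all $x,y\in D$, we have $\Lambda(x,y)\ge c\min(1,\ell|x-y|)$. The reverse inequality holds up to a constant when $x$ lies in a fixed small ball around $x^*$.

**Order statistics.** Define the *depth* $X(x)=f(x^*)-f(x)$, and write $X_a=X(z_a)$. Assumption 5.1 gives $X(x)\asymp|x-x^*|^2$ on $D$. Near $x^*$, the radial derivative of $X$ is of order $|x-x^*|$.

In polar coordinates around $x^*$, the depth $u$ and the direction of a random point thus have joint density of order $u^{d/2-1}$, for $u$ below a constant $u_0$. This has two consequences:

- The distribution function $F$ of the depth satisfies $F(u)\asymp u^{d/2}$ on the range of $X$, and $F'(u)\asymp u^{d/2-1}$ on $(0,u_0]$.
- Given all depths, the directions of the points of depth at most $u_0$ are independent, with bounded densities.

Since $f$ is analytic and nonconstant, $F$ is continuous. Hence the $F(X_a)$ are uniform order statistics. They are jointly distributed as $(E_1+\dots+E_a)/(E_1+\dots+E_{n+1})$, with i.i.d. exponential variables $E_a$.

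Running averages of i.i.d. exponentials are almost surely bounded away from $0$ and $\infty$. Apply this starting at index $1$, and in both directions from index $m+1$. With probability at least $1-\xi/4$, for all $a$ and all $i\le m<j$,

$$X_a\asymp(a/n)^{2/d},\qquad F(X_j)-F(X_m)\asymp\frac{j-m}n,\qquad F(X_{m+1})-F(X_i)\asymp\frac{m+1-i}n.$$

We work on this event. Choose a constant $M\ge2$ such that $X_j\ge2X_m$ for all $j>Mm$. Call an index *near* if it is at most $Mm$, and *far* otherwise. Near points have depth at most $C\rho^2\le u_0$. Since $d\ge2$ and $n\rho^d=m$, the estimates on $F'$ give

$$G_a+\varepsilon\ge c\Big(\bar\varepsilon+|a-m|\frac{\rho^2}m\Big)\ \ (a\text{ near}),\qquad G_j\le C(j-m)\frac{\rho^2}m\ \ (m<j\le Mm).\tag{7}$$

**Upper bound on $H_\ell$.** For $i\le m<j$, we have $\Lambda(z_i,z_j)\le C\min(1,\ell\sqrt{X_j})$. If $j$ is far, then $\varphi_i-\varphi_j\ge X_j/2$ and $X_j+\varepsilon\ge c\bar\rho^2$. The function $u\mapsto\min(1,\ell\sqrt u)/u$ is decreasing, so

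$$h(j)\le C\min(1,s)/\bar\rho^2\qquad(j\text{ far}).$$

If also $|z_j-x^*|\ge1/\ell$, then $h(j)\le C\ell^2$. Only $O(1)$ cells come within $1/\ell$ of $x^*$. The far points therefore contribute at most $C\min(1,s)^2/\bar\varepsilon^2+C\ell^{d+4}$, which is at most $C\Psi/\bar\varepsilon^2$ by Equ. (6).

For a near index $a$, the same estimates and $G_a+\varepsilon\le C\bar\rho^2$ give

$$h(a)\le C\min(1,s)/(G_a+\varepsilon).$$

If $s\le1$, the near points occupy $O(1)$ cells and contribute at most $Cs^2/\bar\varepsilon^2$.

Suppose that $s>1$. Summing over points with Equ. (7) bounds the near contribution by $C\bar\varepsilon^{-2}\cdot\bar\varepsilon m/\rho^2$.

We can also sum over cells. By Equ. (6), $\rho\asymp\bar\rho$ and $\rho\ge c/\ell$. Near points with $G_a>\rho/\ell$ have $h(a)\le C\ell^2$, so they contribute at most $C\ell^{d+4}$.

Now take a cell containing a near point with $G_a\le\rho/\ell$. It lies within $C\rho$ of $x^*$, where $|\nabla f|\le C\rho$, and it has diameter at most $C/\ell$. So it lies in the shell $\{|X-X_m|\le C\rho/\ell\}$. The shell has probability at most $C\rho^{d-1}/\ell$, and each such cell has probability at least $c\ell^{-d}$. There are thus at most $Cs^{d-1}$ such cells, each contributing at most $C/\bar\varepsilon^2$. Taking the smaller of the two bounds gives $H_\ell\le C\Psi/\bar\varepsilon^2$.

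**Lower bound on $H_\ell$.** Let $M'$ be a large constant.

First suppose that $\varepsilon>M'\rho^2$. Then $s\le1$ by Equ. (6). For $j=\lceil n\varepsilon^{d/2}\rceil>m$, we have $X_j\asymp\varepsilon$ and $|z_j-x^*|\ge2|z_m-x^*|$. The pair $(m,j)$ has distance of order $\bar\rho$ and value difference at most $C\bar\varepsilon$. Hence $H_\ell\ge cs^2/\bar\varepsilon^2$.

Now suppose that $\varepsilon\le M'\rho^2$, so $\bar\rho\asymp\rho$. Let $p=\min(m,\lceil\Psi\rceil)$. Then

$$p\asymp\max(1,\Psi),\qquad p\le2\bar\varepsilon m/\rho^2,\qquad p\le2\max(1,s)^{d-1}.$$

The points $z_m,\dots,z_{m+p}$ lie at distance of order $\rho$ from $x^*$. By Equ. (7), their values differ by at most $C\bar\varepsilon$.

Put $\beta=t\min(\rho,1/\ell)$ for a small constant $t$. Given the depths, two of these points are within distance $\beta$ with probability at most $C(\beta/\rho)^{d-1}\le Ct^{d-1}/p$. Call $j\in\{m+1,\dots,m+p\}$ *isolated* if none of the other $p$ points is within $\beta$ of $z_j$. By Markov's inequality, at least half of these indices are isolated, with probability at least $1-\xi/4$ for small $t$.

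Pairing an isolated $j$ with $m$ gives $h(j)\ge c\min(1,s)/\bar\varepsilon$. If $s\le1$, this one index suffices. If $s>1$, then $\beta\ge c/\ell$, so each cell holds $O(1)$ isolated points. In both cases, $H_\ell\ge c\Psi/\bar\varepsilon^2$.

**Resolution and filling of the grid.** By Equ. (7), $\Delta+\varepsilon\ge c\bar\varepsilon$. Every resolution $\ell'$ thus has $H_{\ell'}\le C(\ell')^d/\bar\varepsilon^2$, and so $\ell_*\le CL$. Equs. (2) and (6) also give

$$H\ge H_2\ge\ell^{-d-4}H_\ell\ge c\,\bar\varepsilon^{-1/2}.$$

Hence $H\ge H_0$ and $\ell_*\ge cL$. Equ. (2) now gives $H\asymp H_\ell$.

Finally, $\bar\varepsilon\ge1/n$, so $A\ell_*\le C\log n$. Every cell at a resolution of at most $C\log n$ has probability at least $c(\log n)^{-2d}$. A union bound shows that all these cells are occupied with probability at least $1-\xi/4$. ∎

### A.5 Proof for Theorem 5.3

We need two existing results about the GP posterior with a fixed $\lambda\in[1,3]$.

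- With probability at least $1-\delta$, for all $t,i,j$,
$$|\mu_t(z_j)-\mu_t(z_i)-(\varphi_j-\varphi_i)|\le C_{\delta,t}W_t(j,i).$$
This is the confidence ellipsoid of Abbasi-Yadkori (2012, Theorem 3.11) applied to $k(\cdot,z_j)-k(\cdot,z_i)$. Compare Lin et al. (2025, Lemma C.3).
- For any query sequence, $\sum_{t\le T}\sigma_{t-1}(z_{a_t})^2\le C\gamma_T$, and $\gamma_T\le C\log^{d+1}(2+T)$ (Srinivas et al., 2010, Lemmas 5.3–5.4 and Theorem 5).

**A hard pair.** We use the notation and the order-statistics event of Appendix A.4. With probability at least $1-\xi$, some pair $(a,b)$ split by $S^*$ satisfies

$$\kappa:=|\varphi_a-\varphi_b|+\varepsilon\le C\bar\varepsilon,\qquad|z_a-z_b|\ge c\bar\rho,\qquad|z_b-x^*|\le C\bar\rho.$$

For $\varepsilon>M'\rho^2$, this is the pair constructed there. Otherwise take $(m,m+1)$ and apply the same argument about directions with $\beta=t\rho$.

Let $v$ be the unit vector in direction $z_a-z_b$, and define $g(x)=\alpha\langle x-z_b,v\rangle k(x,z_b)$. Choose $\alpha$ so that $g(z_a)=6\kappa$. Then $\alpha\le C\bar\varepsilon/\bar\rho\le C\sqrt{\bar\varepsilon}$. By (F1) and translation invariance, $\|g\|=\varsigma\alpha\le1/4$. Also $g(z_b)=0$, and

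$$g(z_u)^2\le C\alpha^2(X_u+\bar\rho^2)\qquad\text{for every }u.\tag{8}$$

**The rule stays near the peak.** Work on the confidence event. Let $(i,j)$ be the pair selected for query $t$, and put

$$w=C_{\delta,t-1}W_{t-1}(j,i)\le2C_{\delta,t-1}\sigma_{t-1}(z_{a_t}).$$

Since $\mu_{t-1}(z_j)\le\mu_{t-1}(z_i)$, we have $\varphi_i\ge\varphi_j-w$. Some index $e\le m+1$ lies outside $J$, so

$$\varphi_{m+1}-\varphi_i\le B_{t-1}(e,i)\le B_{t-1}(j,i)\le\varphi_j-\varphi_i+2w.$$

Both members of the pair therefore have value at least $\varphi_{m+1}-3w$. By Cauchy–Schwarz, the first $T$ queries have total depth at most

$$V:=C\big(T\bar\rho^2+C_{\delta,T}\sqrt{T\gamma_T}\big).$$

**Conclusion.** Suppose that $\mathbb P_f(\tau\le T)>1/2$ for an integer $T$. Let $\tau'$ be the earliest of $\tau$, $T$, and the first time at which the next query would raise the total depth above $V$. This is a stopping time. With probability at least $1/2-2\delta\ge3/10$, the algorithm returns an $\varepsilon$-valid set by time $\tau'$.

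Lemma A.6 and Equ. (8) give $\alpha^2V\ge cR^2\log(1/\delta)$, and hence

$$T\bar\rho^2+C_{\delta,T}\sqrt{T\gamma_T}\ge c\bar\rho^2T_0.$$

So either $T\ge cT_0$, or

$$T\gamma_TC_{\delta,T}^2\ge c\bar\rho^4T_0^2\ge c\bar\varepsilon^2T_0^2=cR^2T_0\log(1/\delta).$$

Since $C_{\delta,T}^2\le CR^2(1+\gamma_T)\log(1/\delta)$, both cases give $T(1+\gamma_T)^2\ge cT_0$. The bound on $\gamma_T$ then yields $T\ge cT_0/\log^{2d+2}T_0$. ∎
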